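# The Exact Price of Contractive Compression in Nonsmooth, Smooth and Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With an $\alpha$-contractive compressor, the error feedback method EF21-P with the Polyak stepsize is known to be at most $B=(1+q)/(1-q)$ times slower than the subgradient method, where $q=\sqrt{1-\alpha}$. This constant comes from tuning two Young inequalities. We ask whether a better proof or a better algorithm can lower it, and show that neither can. The minimax error for $G$-Lipschitz convex functions after $K$ compressed rounds is exactly $GR/\sqrt{1+K/B}$, and EF21-P with a Polyak stepsize attains it. Smooth problems have a different price. For smooth convex functions the minimax error is $(1+o(1))\frac{1+q}{(1-q)^2}\frac{LR^2}{K^2}$. For condition number $\kappa$ the optimal linear rate is exactly $(r+q)/(1+qr)$, where $\kappa(1-r)^2=1+qr$. Two new accelerated error feedback methods attain these rates. All three lower bounds come from one compressor, which makes the directions revealed in consecutive rounds have correlation $q$.

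## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

when the model can be changed only through compressed messages. The starting point is $w_0$, and the following two conditions hold throughout.

**Assumption 1.** *The objective $f:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2.** *There is a minimizer $x_\star$ with $\|w_0-x_\star\|\le R$.*

Sparsification, quantization and low-rank approximation are usually analyzed through one inequality, $\mathrm E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$. We determine the best guarantees that can be derived from it.

### 1.1 Error feedback

Error feedback (Seide et al., 2014) stores what a compressor discards and adds it to the next message. Its primal form is EF21-P (Gruntkowska et al., 2023). Anonymous (2024) showed that EF21-P, with the Polyak stepsize divided by $B$, reaches error $GR\sqrt{B/K}$ on $G$-Lipschitz functions. Their $B$ depends on two free parameters of the proof, and its smallest value is

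$$B=\frac{1+q}{1-q}=\frac{(1+q)^2}{\alpha},\qquad q=\sqrt{1-\alpha}.$$

### 1.2 Is $B$ an artifact of the proof?

A compressor that delivers its input with probability $\alpha$, and zero otherwise, suggests a slowdown of $1/\alpha$. The constant $B$ is up to four times larger. The difference could be caused by the analysis, by error feedback, or by compression itself. This leads to our question: *exactly how much does contractive compression slow down the best first-order method?*

### 1.3 Contributions

**Exact minimax error for nonsmooth problems.** Theorem 1 gives the minimax error for every $K$ and every sequence of compression levels. At a constant level, the method of Anonymous (2024) becomes exactly optimal once its first stepsize and the end weights of its average are changed.

**Sharp constant for smooth convex problems.** Theorem 2 gives an accelerated method and a lower bound whose ratio is $1+\mathcal O((\alpha K)^{-1/2})$. The asymptotic slowdown is $(1+q)^{3/2}/\alpha$, which is strictly less than $B$. As $\alpha\to0$, compression therefore costs a factor $4/\alpha$ in nonsmooth optimization and $2\sqrt2/\alpha$ in smooth optimization.

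**Exact linear rate for strongly convex problems.** Theorem 3 gives the optimal rate in closed form for every $\kappa$ and $\alpha$, together with a method that attains it.

| Function class | Without compression | Known with compression | This paper |
|---|---|---|---|
| Lipschitz | $\frac{GR}{\sqrt{1+K}}$ | $\Theta\big(\frac{GR}{\sqrt{\alpha K}}\big)$ | $\frac{GR}{\sqrt{1+K/B}}$ |
| Smooth | $\sim\frac{LR^2}{K^2}$ | $\tilde\Theta\big(\frac{LR^2}{\alpha^2K^2}\big)$ | $\sim\frac{1+q}{(1-q)^2}\frac{LR^2}{K^2}$ |
| Smooth, strongly convex | $1-\frac1{\sqrt\kappa}$ | $1-\tilde\Theta\big(\frac{\alpha}{\sqrt\kappa}\big)$ | $\frac{r+q}{1+qr}$, where $\kappa(1-r)^2=1+qr$ |

Table 1: Optimal errors in the first two rows and optimal linear rates in the last. The known bounds with compression were stated for multi-worker models; see Section 2.

### 1.4 Notations

Norms are Euclidean, and $f_\star=f(x_\star)$. We write $g_k$ for the subgradient returned at $w_k$, and $\mathrm E_k$ for expectation over the compressor of round $k$ given the past. A function is $L$-smooth if its gradient is $L$-Lipschitz.

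## 2 Related work

**Complexity under compression.** Karimireddy et al. (2019) analyzed error feedback for nonsmooth problems. Islamov et al. (2025) proved a lower bound of order $GR/\sqrt{\alpha K}$ for zero-respecting methods with at least two workers, for $\alpha\le0.3$ and $K\ge\alpha^{-2}$. He et al. (2023) proved lower bounds for smooth problems and matched them up to logarithms by repeated compression. Gao et al. (2025) combined error feedback with acceleration in the distributed stochastic setting. These works do not determine the constants.

**Tight analyses of particular methods.** The closest work is by Berg Thomsen et al. (2025; 2026), who found tight rates for two error feedback methods on smooth strongly convex functions. Their optimal stepsize for classical error feedback, $2/((L+\mu)B)$, also contains $B$. Gradient descent with relative errors was analyzed by de Klerk et al. (2020). These results concern fixed, unaccelerated algorithms, whereas we optimize over the algorithm.

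**Exact complexity without compression.** The Lipschitz case is due to Drori & Teboulle (2016), and the smooth case to Kim & Fessler (2016) and Drori (2017). The optimal linear rate is due to Van Scoy et al. (2018) and Drori & Taylor (2022). At $q=0$, Algorithm 2 becomes the simplified optimized gradient method of Park et al. (2023), and Algorithm 3 becomes the triple momentum method of Van Scoy et al. (2018). We borrow the interpolation inequalities and the form of the hard functions from this literature, and the resisting oracle from Nemirovski & Yudin (1983). The new ingredients are the correlated chain of Section 4 and the error feedback rules that match it.

## 3 Compressed first-order methods

**Definition 1.** A *compressed first-order method* performs the following steps in round $k=0,\dots,K-1$.

1. It receives $f(w_k)$ and $g_k\in\partial f(w_k)$.
2. It chooses any $v_k\in\mathbb R^d$ and observes the message $u_k=\mathcal C_k(v_k)$.
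3. It chooses $w_{k+1}\in w_0+\operatorname{span}\{u_0,\dots,u_k\}$.

It outputs a point $\hat w\in w_0+\operatorname{span}\{u_0,\dots,u_{K-1}\}$. Every choice may depend on all earlier observations, on the problem constants, and on $f_\star$.

The class contains compressed gradient descent, single-node EF14, EF21 and EF21-P, and their variants with momentum or repeated compression. It also describes a server that receives exact subgradients and compresses its broadcasts.

Some restriction like step 3 is necessary. A method that could query anywhere would ignore the compressor, and an arbitrary decoder could read unlimited information from the magnitude of one message.

**Assumption 3** (Contractivity). *The compressors use independent randomness, and there are $q_k\in[0,1)$ such that*

$$\mathrm E\|\mathcal C_k(v)-v\|^2\le q_k^2\|v\|^2\qquad\forall v\in\mathbb R^d.$$

Put $B_k=(1+q_k)/(1-q_k)$. The *minimax error* is the infimum, over deterministic methods, of the worst expected error over functions, subgradient oracles and compressors. We take $d\ge2K+2$ in the lower bounds. The upper bounds hold for every $d$.

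## 4 Analysis of a worst-case compressor

Classical lower bounds reveal one new orthogonal direction per round. We use correlated directions instead. Take orthonormal vectors $b_0,\dots,b_{K-1},a_K$ in a Euclidean space $H$ of dimension at most $K+2$, and define unit vectors backwards by

$$a_k=q_ka_{k+1}+\sqrt{1-q_k^2}\;b_k. \tag{2}$$

Set

$$W_k=\operatorname{span}\{b_0,\dots,b_{k-1}\},\qquad S_k=W_k\oplus\mathbb Ra_k .$$

Then $S_k\subset S_{k+1}$, and $a_j\perp W_k$ for $j\ge k$. In round $k$ the method will know $S_k$, but its model will lie in $W_k$. Every vector of $S_k$ is within relative distance $q_k$ of $W_{k+1}$, so the compressor can preserve this situation.

**Lemma 1** (Resisting compressor). *Let $F:H\to\mathbb R$ be convex, with a choice of subgradients $F'$ such that*

$$x\in W_k\ \Longrightarrow\ F'(x)\in S_k\qquad(0\le k<K). \tag{3}$$

*Let $\mu\ge0$, $w_0=0$ and $d\ge2K+2$. For every deterministic method there are a linear isometry $U:H\to\mathbb R^d$ and deterministic compressors satisfying Assumption 3 with the following property. On*

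$$f(x)=F(U^Tx)+\tfrac\mu2\|x-UU^Tx\|^2,$$

*with the subgradients induced by $F'$, the output satisfies $U^T\hat w\in W_K$.*

The next lemma produces smooth functions whose gradients follow the chain.

**Lemma 2** (Smooth chains). *Let $M>0$ and $x_\star,p_0,\dots,p_K\in H$, and put $p_{K+1}=0$. Suppose that*

$$p_l\perp W_l\quad\text{and}\quad\langle p_l-p_{l+1},\,p_i+Mx_\star\rangle\le0\qquad(0\le i\le l\le K). \tag{4}$$

*Then*

$$\Phi(x)=\max_{y\in\operatorname{conv}\{p_0,\dots,p_{K+1}\}}\Big(\langle y,x-x_\star\rangle-\frac{\|y\|^2}{2M}\Big)$$

*is convex and $M$-smooth, with minimum $\Phi(x_\star)=0$. Moreover, $\nabla\Phi(x)\in\operatorname{conv}\{p_0,\dots,p_k\}$ for all $x\in W_k$.*

## 5 Theorems for nonsmooth, smooth and strongly convex problems

In each lower bound below, the compressors are deterministic and $f_\star=0$. Proofs are in the appendix.

### 5.1 Nonsmooth problems

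Set $q_{-1}=q_K=0$, and define

$$c_k=\frac12\Big(\frac1{B_{k-1}}+\frac1{B_k}\Big)\quad(0\le k\le K),\qquad N=\sum_{k=0}^Kc_k=1+\sum_{k=0}^{K-1}\frac1{B_k}.$$

---
**Algorithm 1** EF21-P with the optimal Polyak stepsize

Set $x_0=w_0$. For $k=0,\dots,K-1$:

1. $\gamma_k=c_k\,(f(w_k)-f_\star)/\|g_k\|^2$, with $\gamma_k=0$ if $g_k=0$
2. $x_{k+1}=x_k-\gamma_kg_k$
3. $w_{k+1}=w_k+\mathcal C_k(x_{k+1}-w_k)$

Output $\hat w=\frac1N\sum_{k=0}^Kc_kw_k$.

---

**Theorem 1** (Nonsmooth case). *Consider $G$-Lipschitz functions under Assumptions 1–3.*

1. (**Upper bound**). *Algorithm 1 satisfies $\mathrm E[f(\hat w)-f_\star]\le GR/\sqrt N$. The same holds with the stepsizes $\gamma_k=c_kR/(G\sqrt N)$.*
2. (**Lower bound**). *For every deterministic compressed first-order method there is an instance with $f(\hat w)-f_\star\ge GR/\sqrt N$.*

*In particular, if $q_0=\dots=q_{K-1}=q$, the minimax error is exactly $GR/\sqrt{1+K/B}$.*

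Thus round $k$ is worth exactly $1/B_k$ of an uncompressed round, whatever the other compression levels are. At a constant level, $c_k=1/B$ for $0<k<K$, which is the damping used by Anonymous (2024). Their bound exceeds the minimax error only by the factor $\sqrt{1+B/K}$. Taking $q_{K-1}=0$ gives the minimax error when the output is unrestricted.

### 5.2 Smooth problems

In this and the next subsection, every compressor has the same level $q\in(0,1)$.

---
**Algorithm 2** Optimized gradient method with error feedback

Set $y_0=w_0$ and $e_0=0$. For $k=0,\dots,K-1$:

1. $h_k=(k+1)\nabla f(w_k)/L$ and $s_k=(e_k-qh_k)/(3+q)$
2. $v_k=h_k+2s_k$ and $u_k=\mathcal C_k(v_k)$
3. $e_{k+1}=e_k+(1-q)h_k-u_k$
4. $y_{k+1}=y_k-u_k/B$
5. $w_{k+1}=\big((k+1)w_k+2y_{k+1}-u_k\big)/(k+3)$

Output $\hat w=w_{K-1}-u_{K-1}/K$.

---

Classical error feedback adds the whole error $e_k$ to the message. Algorithm 2 adds a fraction of $e_k-qh_k$, the deviation of the error from its worst-case value $qh_k$.

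**Theorem 2** (Smooth case). *Consider $L$-smooth functions under Assumptions 1–3, and put $\tau=(1-q)K$.*

1. (**Upper bound**). *For every $K\ge1$, Algorithm 2 satisfies*
$$\mathrm E[f(\hat w)-f_\star]\le\frac{LR^2}{\tau\,(K/B)}=\frac{1+q}{(1-q)^2}\,\frac{LR^2}{K^2}.$$
2. (**Lower bound**). *If $\tau\ge1$, then for every deterministic compressed first-order method there is an instance with*
$$f(\hat w)-f_\star\ge\frac{LR^2}{(\tau+2\sqrt\tau+2)(1+K/B)}.$$

Since $B/K\le2/\tau$ and $\tau\ge\alpha K/2$, the ratio of the two bounds is $1+\mathcal O((\alpha K)^{-1/2})$, with an absolute constant.

### 5.3 Strongly convex problems

Let $\kappa=L/\mu>1$, and let $r$ be the unique root in $(0,1)$ of

$$\kappa(1-r)^2=1+qr.$$

Define

$$\rho=\frac{r+q}{1+qr},\qquad\Gamma=\kappa(1-r),\qquad t=\frac2{2+r+q}.$$

---
**Algorithm 3** Triple momentum method with error feedback

Set $z_0=w_0$ and $e_0=s_{-1}=0$. For $k=0,\dots,K-1$:

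1. $h_k=\nabla f(w_k)/\mu+z_k-w_k$
2. $s_k=\frac\rho2\big[(1+r)(\rho e_k-qh_k)+(1-r)\rho s_{k-1}\big]$
3. $v_k=h_k+ts_k$, $\ u_k=\mathcal C_k(v_k)$ and $e_{k+1}=h_k+s_k-u_k$
4. $z_{k+1}=z_k-u_k/\Gamma$
5. $w_{k+1}=\rho^2w_k+(1-\rho^2)z_{k+1}-\rho^2\,\frac{1-1/\Gamma}{\kappa-1}\,u_k$

Output $\hat w=z_K$.

---

**Theorem 3** (Strongly convex case). *Consider $L$-smooth, $\mu$-strongly convex functions under Assumptions 1–3.*

1. (**Upper bound**). *Algorithm 3 satisfies $\mathrm E\|\hat w-x_\star\|^2\le\frac{2\kappa}{r}\rho^{2K}R^2$.*
2. (**Lower bound**). *For every deterministic compressed first-order method there is an instance with $\|\hat w-x_\star\|^2\ge\rho^{2K}R^2$.*

*Hence $\rho$ is the optimal linear rate.*

We have $1-\rho=(1-q)/\sqrt{\kappa(1+qr)}$. The rate tends to $1-1/\sqrt\kappa$ as $q\to0$, and to $q$ as $\kappa\to1$. As $\kappa\to\infty$, the slowdown tends to $\sqrt{1+q}/(1-q)$, the same factor as in Theorem 2.

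## 6 Stochastic optimization under interpolation

Theorem 1 also settles the nonsmooth stochastic setting of Anonymous (2024). Let $f=\frac1n\sum_{i=1}^nf_i$, where every $f_i$ is convex, $G$-Lipschitz and minimized at $x_\star$. In round $k$, the oracle evaluates $f_{i_k}$ and one of its subgradients at $w_k$, for an independent uniform index $i_k$.

**Corollary 1.** *The minimax error in this setting is $GR/\sqrt N$. Algorithm 1 attains it when $f(w_k)-f_\star$ is replaced by $f_{i_k}(w_k)-f_{i_k}(x_\star)$.*

## 7 Conclusion

The damping constant in the Polyak stepsize for EF21-P is the exact price of contractive compression in nonsmooth optimization. The same worst-case compressor determines the smaller price paid on smooth problems, and accelerated error feedback attains it.

**Future works.** Theorems 2 and 3 give the leading constant and the linear rate, but not the exact error for each finite $K$. Our lower bounds cover deterministic methods and, by Appendix B.1, randomized methods that obey a span condition. We do not treat arbitrary randomized methods, or several workers that compress separately.

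## A Basic facts and inequalities

For $\lambda,\lambda'>0$, the Cauchy–Schwarz inequality gives

$$\frac{\|y+y'\|^2}{\lambda+\lambda'}\le\frac{\|y\|^2}{\lambda}+\frac{\|y'\|^2}{\lambda'}. \tag{5}$$

Let $F$ be convex and $M$-smooth, with minimum $F(x_\star)=0$. By Nesterov (2004, Theorem 2.1.5),

$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac1{2M}\|\nabla F(x)-\nabla F(x')\|^2.$$

In terms of $\phi=MF-\frac12\|\nabla F\|^2$, this reads

$$\phi(x)-\phi(x')\le\big\langle\nabla F(x),\ M(x-x')-\nabla F(x)+\nabla F(x')\big\rangle. \tag{6}$$

We have $\phi(x_\star)=0$, and taking $x=x_\star$ shows that $\phi\ge0$.

Finally, for the chain (2), put $\bar a=a_K+\sum_{k<K}B_k^{-1/2}b_k$. Since $\sqrt{(1-q_k^2)/B_k}=1-q_k$, backward induction gives

$$\langle a_k,\bar a\rangle=1\quad(0\le k\le K),\qquad\|\bar a\|^2=N. \tag{7}$$

## B Proofs for the worst-case compressor

### B.1 Proof of Lemma 1

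**Step 1: Define the compressors.** Given $U$, let

$$\mathcal C_k(v)=v-\lambda\,Ua_{k+1},$$

where $\lambda$ is $\langle v,Ua_{k+1}\rangle$ clipped to the interval $[-q_k\|v\|,q_k\|v\|]$. Assumption 3 holds on all of $\mathbb R^d$.

Suppose $U^Tv\in S_k$. Since $a_{k+1}\perp W_k$ and $\langle a_k,a_{k+1}\rangle=q_k$, we get $\langle v,Ua_{k+1}\rangle=q_k\langle U^Tv,a_k\rangle$. No clipping occurs, and therefore

$$U^Tv\in S_k\ \Longrightarrow\ U^T\mathcal C_k(v)\in S_{k+1}\cap a_{k+1}^\perp=W_{k+1}. \tag{8}$$

**Step 2: Construct $U$.** We fix $U$ on $S_0,S_1,\dots$ in turn, starting with any unit vector $Ua_0$. Call an isometry $H\to\mathbb R^d$ *$k$-admissible* if it agrees with the map fixed on $S_k$ and sends $S_k^\perp$ into $\{v_0,\dots,v_{k-1}\}^\perp$.

We claim that all $k$-admissible isometries produce the same first $k$ rounds, with $U^Tu_j\in W_{j+1}$ for $j<k$. There is nothing to prove for $k=0$.

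Assume the claim for $k$. Then $x=U^Tw_k$ lies in $W_k$. It is the same for all $k$-admissible $U$, because $w_k\in\operatorname{span}\{v_0,\dots,v_{k-1}\}+US_k$. The oracle returns

$$F(x)+\tfrac\mu2\|w_k-Ux\|^2\quad\text{and}\quad UF'(x)+\mu(w_k-Ux).$$

By (3), these depend only on the restriction of $U$ to $S_k$. Hence $v_k$ is determined.

Extend $U$ by sending a unit vector of $S_{k+1}\cap S_k^\perp$ to a unit vector orthogonal to $US_k$ and to $v_0,\dots,v_k$. This fixes $\mathcal C_k$, and hence $u_k$. Every $(k+1)$-admissible $U$ is $k$-admissible and satisfies $U^Tv_k\in S_k$. So (8) completes the induction.

Since $d\ge\dim H+K$, all these extensions exist, and so does a $K$-admissible isometry. For it, $U^T\hat w\in W_K$. ∎

**Randomized methods.** Suppose a randomized method always takes $v_k\in\operatorname{span}\{g_0,\dots,g_k,u_0,\dots,u_{k-1}\}$. For any fixed $U$, induction with (3) and (8) gives $v_k\in US_k$ and $u_k\in UW_{k+1}$. All our lower bounds therefore hold on every sample path of such a method.

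### B.2 Proof of Lemma 2

Up to translation, $\Phi$ is the conjugate of a closed $\frac1M$-strongly convex function. It is therefore convex and $M$-smooth, and $\nabla\Phi(x)$ is the unique maximizer in its definition. Since $y=0$ is feasible, $\Phi\ge0=\Phi(x_\star)$.

Let $x\in W_k$, and let $y$ be the maximizer over the smaller set $\operatorname{conv}\{p_0,\dots,p_k\}$. Put $\psi(p)=\langle p,x-x_\star-y/M\rangle$. First-order optimality gives $\psi(p_i)\le\psi(y)$ for $i\le k$.

For $k\le l\le K$, both $p_l$ and $p_{l+1}$ are orthogonal to $x$. So (4) gives

$$\psi(p_l)-\psi(p_{l+1})=-\tfrac1M\langle p_l-p_{l+1},\,y+Mx_\star\rangle\ge0.$$

Thus $\psi(p_j)\le\psi(y)$ for every $j$, which means that $y$ is the maximizer over the full set. ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 1 and Corollary 1

**Proof of the upper bound.** We use the Lyapunov function of Anonymous (2024), with weights that depend on the round. For the analysis only, append a round $K$ with the identity compressor.

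Put $\Delta_k=f(w_k)-f_\star$ and $e_k=w_k-x_k$. The compressor input is $v_k=-(e_k+\gamma_kg_k)$, and $e_{k+1}=u_k-v_k$. By convexity,

$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\gamma_k\Delta_k+\|v_k\|^2-\|e_k\|^2.$$

Let $V_k=\|x_k-x_\star\|^2+\|e_k\|^2/q_{k-1}$. If $q_{k-1}=0$, then $e_k=0$, and we omit all terms containing $e_k$. Assumption 3 gives

$$\mathrm E_kV_{k+1}\le\|x_k-x_\star\|^2-2\gamma_k\Delta_k+(1+q_k)\|v_k\|^2-\|e_k\|^2.$$

The definition of $c_k$ is equivalent to $\frac1{1+q_k}=\frac{q_{k-1}}{1+q_{k-1}}+c_k$. So (5) yields

$$(1+q_k)\|v_k\|^2\le\Big(1+\frac1{q_{k-1}}\Big)\|e_k\|^2+\frac{\gamma_k^2\|g_k\|^2}{c_k}.$$

Therefore

$$\mathrm E_kV_{k+1}\le V_k-2\gamma_k\Delta_k+\gamma_k^2\|g_k\|^2/c_k. \tag{9}$$

With the Polyak stepsize, the right side is at most $V_k-c_k\Delta_k^2/G^2$. Summing gives $\sum_{k=0}^Kc_k\mathrm E\Delta_k^2\le G^2R^2$. By Jensen's inequality,

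$$\mathrm E[f(\hat w)-f_\star]\le\frac1N\sum_{k=0}^Kc_k\mathrm E\Delta_k\le\frac{GR}{\sqrt N}.$$

With $\gamma_k=\lambda c_k$, summing (9) gives $2\lambda\sum_kc_k\mathrm E\Delta_k\le R^2+\lambda^2G^2N$. The choice $\lambda=R/(G\sqrt N)$ gives the same bound.

**Proof of the lower bound.** Let $x_\star=-R\bar a/\sqrt N$ and

$$F(x)=G\max\Big\{0,\ \max_{0\le j\le K}\langle a_j,x-x_\star\rangle\Big\}.$$

This function is convex and $G$-Lipschitz, with minimum $F(x_\star)=0$, and $\|x_\star\|=R$.

If $x\in W_k$, then (7) gives $\langle a_j,x-x_\star\rangle=R/\sqrt N>0$ for all $j\ge k$. The least maximizing index $j$ is thus at most $k$, and the choice $F'(x)=Ga_j$ satisfies (3). Also, $F\ge GR/\sqrt N$ on $W_K$. Lemma 1 with $\mu=0$ finishes the proof. ∎

**Proof of Corollary 1.** Put $\Delta_k=f_{i_k}(w_k)-f_{i_k}(x_\star)\ge0$. Then (9) holds conditionally on $i_k$, and $\mathrm E\Delta_k=\mathrm E[f(w_k)-f_\star]$. The rest of the upper bound is unchanged. For the lower bound, take all $f_i$ equal. ∎

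### C.2 Proof of Theorem 2

By scaling, assume $L=1$.

**Proof of the upper bound.** Apply (6) to $F=f-f_\star$, and write $\phi_k=\phi(w_k)$. Let $\varepsilon_k=v_{k-1}-u_{k-1}$, with all quantities of index $-1$ equal to zero. The updates give

$$h_{k-1}-u_{k-1}=\varepsilon_k-2s_{k-1},\qquad e_k=\varepsilon_k+(1+q)s_{k-1}. \tag{10}$$

**Step 1: Use smoothness and convexity.** Multiply (6) for the pair $(w_k,w_{k-1})$ by $k(k+1)$, and (6) for $(w_k,x_\star)$ by $2(k+1)$. Add them and substitute $(k+2)w_k-kw_{k-1}=2y_k-u_{k-1}$. After dropping the term $-\langle h_k,g_k\rangle\le0$, we get

$$(k+1)(k+2)\phi_k-k(k+1)\phi_{k-1}\le\langle h_k,\ 2(y_k-x_\star)+h_{k-1}-u_{k-1}-h_k\rangle.$$

Let $\eta=(1-q)/B$ and $x_k=y_k-e_k/B$, so that $x_{k+1}=x_k-\eta h_k$. With $P_k=k(k+1)\phi_{k-1}+\|x_k-x_\star\|^2/\eta$, it follows that

$$P_{k+1}-P_k\le\big\langle h_k,\ 2e_k/B+h_{k-1}-u_{k-1}-(1-\eta)h_k\big\rangle.$$

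Multiply the second argument of this inner product by $1+q$. By (10) and $(1+q)(1-\eta)=q(3-q)$, the result is

$$(3+q)\varepsilon_k-q\big(2e_k+(3-q)h_k\big)=(3+q)(\varepsilon_k-qv_k).$$

Hence

$$P_{k+1}-P_k\le\tfrac{3+q}{1+q}\langle h_k,\varepsilon_k-qv_k\rangle. \tag{11}$$

**Step 2: Use contractivity.** By (10) and the definition of $s_k$,

$$\varepsilon_k-qv_k=(3-q)s_k-(1+q)s_{k-1}.$$

Since $h_k=v_k-2s_k$,

$$\begin{aligned}\langle h_k,\varepsilon_k-qv_k\rangle&=\langle v_k,\varepsilon_k\rangle-q\|v_k\|^2-2(3-q)\|s_k\|^2+2(1+q)\langle s_k,s_{k-1}\rangle\\&\le\tfrac1{2q}\|\varepsilon_k\|^2-\tfrac q2\|v_k\|^2+(1+q)\|s_{k-1}\|^2-(5-3q)\|s_k\|^2.\end{aligned}$$

Put $D_k=\frac1{2q}\|\varepsilon_k\|^2+2\|s_{k-1}\|^2$. We have $1+q\le2\le5-3q$ and $\mathrm E_k\|\varepsilon_{k+1}\|^2\le q^2\|v_k\|^2$. The last line is therefore at most $D_k-\mathrm E_kD_{k+1}$. Summing (11) and using $\frac{3+q}{1+q}\ge2$ gives

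$$\mathrm E[P_K+2D_K]\le R^2/\eta.$$

**Step 3: Bound the output.** Smoothness gives

$$f(\hat w)-f_\star\le\phi_{K-1}+\frac1{2K^2}\|h_{K-1}-u_{K-1}\|^2.$$

By (10), $\frac12\|h_{K-1}-u_{K-1}\|^2\le\|\varepsilon_K\|^2+4\|s_{K-1}\|^2\le2D_K$. Hence $K^2(f(\hat w)-f_\star)\le P_K+2D_K$, which proves the bound.

**Proof of the lower bound.** Let

$$m=K/\sqrt\tau,\qquad\beta_l=\frac1{l+m},\qquad\xi=1-q+\frac1m.$$

We apply Lemma 2 with $M=1$, $x_\star=-\xi\bar a$ and $p_l=\beta_la_l$ for $l\le K$. Clearly $p_l\perp W_l$.

Since $1/m=(1-q)/\sqrt\tau\le1-q$, we have $\beta_l/\beta_{l+1}=1+\beta_l\le2-q\le1/q$. Thus $\beta_iq^{l-i}\le\beta_l$ for $i\le l$. For $i\le l<K$, this and (7) give

$$\begin{aligned}\langle p_l-p_{l+1},p_i\rangle&=\beta_iq^{l-i}(\beta_l-q\beta_{l+1})\le\beta_l\beta_{l+1}(1-q+\beta_l)\\&\le\xi(\beta_l-\beta_{l+1})=-\langle p_l-p_{l+1},x_\star\rangle.\end{aligned}$$

For $l=K$ we have $\langle p_K,p_i\rangle\le\beta_K^2\le\xi\beta_K=-\langle p_K,x_\star\rangle$. So (4) holds, and $F=\Phi$ satisfies (3).

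On $W_K$, the choice $y=p_K$ gives $F\ge\xi\beta_K-\beta_K^2/2$. Also $\|x_\star\|^2=\xi^2(1+K/B)$. Put $\omega=\xi/\beta_K=(1+\sqrt\tau)^2\ge1$. Then, on $W_K$,

$$\frac{F}{\|x_\star\|^2}\ge\frac{1/\omega-1/(2\omega^2)}{1+K/B}\ge\frac1{(\omega+1)(1+K/B)}.$$

Rescale $x_\star$ and all $p_l$ by a common factor so that $\|x_\star\|=R$, and apply Lemma 1 with $\mu=0$. ∎

### C.3 Proof of Theorem 3

By scaling, assume $\mu=1$. Put $\nu=1/(1+qr)$ and $\Lambda=\kappa(1-\rho^2)$. The definitions give $q<\rho<1$ and $1-\rho^2=\nu^2(1-q^2)(1-r^2)$, and hence

$$\rho=\nu(r+q),\quad\nu\Gamma^2=\kappa,\quad1-q\rho=\nu(1-q^2),\quad(1-r)\Lambda=(1+r)(1-q\rho). \tag{12}$$

**Proof of the upper bound.** The method commutes with translations, so assume $x_\star=0$. The function $F=f-f_\star-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with minimum $F(0)=0$. It satisfies $\nabla F(w_k)=h_k-z_k$. Write $\phi_k=\phi(w_k)$ for $k\ge0$, and set $\phi_{-1}=\kappa(\kappa-1)R^2$.

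**Step 1: Use smoothness and convexity.** We claim that

$$\phi_k-\rho^2\phi_{k-1}\le T_k:=\big\langle h_k-z_k,\ \Lambda z_k+\rho^2(e_k-s_{k-1})-h_k\big\rangle. \tag{13}$$

For $k\ge1$, add (6) for $(w_k,w_{k-1})$ and for $(w_k,0)$, with weights $\rho^2$ and $1-\rho^2$. Then substitute the update for $w_k$ and the identity

$$\nabla F(w_{k-1})-(1-1/\Gamma)u_{k-1}=e_k-s_{k-1}-z_k.$$

For $k=0$, (6) for $(w_0,0)$ gives $\phi_0\le T_0+\kappa\rho^2\langle\nabla F(w_0),w_0\rangle\le T_0+\rho^2\phi_{-1}$.

**Step 2: Eliminate $z_k$.** Fix $k$, and write $h,z,s$ for $h_k,z_k,s_k$. Put $X=\rho e_k-qh$ and $Z=\rho s_{k-1}$. Then

$$2s=\rho\big[(1+r)X+(1-r)Z\big],\qquad T_k=\big\langle h-z,\ \Lambda z+\rho(X-Z)-(1-q\rho)h\big\rangle.$$

Define $x_k=z_k-e_k/\Gamma$. The updates give

$$\rho x_k=\rho z-(qh+X)/\Gamma,\qquad x_{k+1}=z-(h+s)/\Gamma.$$

Expand $J=T_k+\kappa\|x_{k+1}\|^2-\kappa\rho^2\|x_k\|^2$. The terms in $\|z\|^2$ cancel. The vector paired with $z$ is

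$$(\Lambda+1-q\rho)h-\rho(X-Z)-\tfrac2{1-r}\big[(1-q\rho)h+s-\rho X\big].$$

It vanishes by (12) and $s-\rho X=-\frac{1-r}2\rho(X-Z)$. The terms in $\|h\|^2$ also cancel by (12), leaving

$$J/\nu=\|s\|^2-\|X\|^2+\big\langle h,\ 2s-2qX+(r+q)(X-Z)\big\rangle.$$

**Step 3: Use contractivity.** Let $\varepsilon_k=e_k-(1-t)s_{k-1}$, so that $\varepsilon_0=0$ and $\varepsilon_{k+1}=v_k-u_k$. Put $Y=\rho\varepsilon_k-qh=X-(1-t)Z$. Then

$$Q:=\frac r{qt}\big(q^2\|v_k\|^2-\rho^2\|\varepsilon_k\|^2\big)=qrt\|s\|^2-\frac r{qt}\|Y\|^2+\Big\langle h,\ 2qrs-\frac{2r}tY\Big\rangle.$$

In $J/\nu+Q$, the vector paired with $h$ vanishes, because

$$2(1+qr)s=(r+q)\big[(1+r)X+(1-r)Z\big],\qquad\tfrac2tY=(2+r+q)X-(r+q)Z.$$

Since $q\le1$, it follows that

$$J/\nu+Q\le(1+rt)\|s\|^2-\|X\|^2-\tfrac rt\|Y\|^2.$$

Now $s/\rho=\frac12X+\frac{rt}2\cdot\frac Yt+\frac{1-rt}2Z$ is a convex combination, and $\rho\le1$. Hence

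$$2\|s\|^2\le\|X\|^2+\tfrac rt\|Y\|^2+(1-rt)\|Z\|^2.$$

Combining the last two inequalities,

$$J/\nu+Q\le(1-rt)\big(\rho^2\|s_{k-1}\|^2-\|s_k\|^2\big). \tag{14}$$

Define

$$V_k=\phi_{k-1}+\kappa\|x_k\|^2+\frac{\nu r}{qt}\|\varepsilon_k\|^2+\nu(1-rt)\|s_{k-1}\|^2.$$

By (13), (14) and $\mathrm E_k\|\varepsilon_{k+1}\|^2\le q^2\|v_k\|^2$, we get $\mathrm E_kV_{k+1}\le\rho^2V_k$. Also $V_0\le\kappa^2R^2$.

**Step 4: Bound the output.** We have $z_K=x_K+\varepsilon_K/\Gamma+(1-t)s_{K-1}/\Gamma$. By Cauchy–Schwarz and $\nu\Gamma^2=\kappa$,

$$\|z_K\|^2\le\frac{V_K}\kappa\Big(1+\frac{qt}r+\frac{(1-t)^2}{1-rt}\Big)\le\frac{V_K}\kappa\Big(1+\frac tr+1-t\Big)\le\frac{2V_K}{\kappa r}.$$

Taking expectations proves the bound.

**Proof of the lower bound.** Let $b_0,b_1,\dots$ be the standard basis of $\ell_2$. For all $k\ge0$, define

$$a_k=\sqrt{1-q^2}\sum_{j\ge k}q^{j-k}b_j,\qquad h_k=\frac{\Gamma\rho^k}{\sqrt{1-q^2}}\,a_k,\qquad\zeta_k=\sum_{j\ge k}\rho^jb_j,\qquad p_k=h_k-\zeta_k.$$

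The vectors $b_0,\dots,b_{K-1},a_K$ are orthonormal, and (2) holds. Let $H$ be the span of these vectors and $\zeta_K$. We apply Lemma 2 to $p_0,\dots,p_K\in H$, with $x_\star=-\zeta_0$ and $M=\kappa-1$. Clearly $p_l\perp W_l$.

Summing geometric series and using (12),

$$\langle p_l-p_{l+1},h_l\rangle=\rho^{2l}(1-q\rho)\Big(\frac{\Gamma^2}{1-q^2}-\frac\Gamma{1-q\rho}\Big)=\rho^{2l}(\kappa-\Gamma)=\kappa r\rho^{2l},$$

$$\langle p_l-p_{l+1},\zeta_l\rangle=\rho^{2l}(1-\rho^2)\Big(\frac\Gamma{1-q\rho}-\frac1{1-\rho^2}\Big)=r\rho^{2l}.$$

The vector $p_l-p_{l+1}$ is supported on the coordinates $j\ge l$. For $i\le l$, the vector $p_i+Mx_\star$ agrees with $(q/\rho)^{l-i}h_l-\kappa\zeta_l$ on these coordinates. Therefore

$$\langle p_l-p_{l+1},\,p_i+Mx_\star\rangle=\kappa r\rho^{2l}\big((q/\rho)^{l-i}-1\big)\le0.$$

This is (4) for $l<K$. Summing over all $l\ge K$ gives $\langle p_K,p_i+Mx_\star\rangle\le0$ for $i\le K$. That is the remaining case of (4), since Lemma 2 uses $0$ as its last vertex.

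Let $F=\Phi+\frac12\|\cdot-x_\star\|^2$. It is $1$-strongly convex and $\kappa$-smooth, with minimum $F(x_\star)=0$. For $x\in W_k$, Lemma 2 shows that $\nabla F(x)-x$ is a convex combination of the vectors

$$p_i+\zeta_0=h_i+(\zeta_0-\zeta_i)\in S_i,\qquad i\le k.$$

So (3) holds. Every $x\in W_K$ satisfies $\|x-x_\star\|\ge\|\zeta_K\|=\rho^K\|x_\star\|$.

Rescale so that $\|x_\star\|=R$, and apply Lemma 1 with $\mu=1$. The resulting $f$ is $1$-strongly convex and $\kappa$-smooth, with minimizer $Ux_\star$, and

$$\|\hat w-Ux_\star\|\ge\|U^T\hat w-x_\star\|\ge\rho^KR.\qquad∎$$
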